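# Sharp thresholds for time-degenerate diffusion control in the maximum principle for forward–backward systems with terminal state constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fully coupled FBSDEs; Maximum principle; State constraints; Degenerate diffusion control; Counterexamples

**Abstract.** The maximum principle of Ji and Wei for fully coupled forward–backward systems with an almost sure convex terminal constraint requires the diffusion to expand the control by a fixed factor $\alpha>0$. We replace this constant by a continuous function $\alpha(t)$, positive at $t=0$ and almost everywhere, and determine when the principle survives with square integrable adjoint processes. For general data it survives only if $\alpha$ has no zero. For linear systems with convex coercive costs it survives exactly when $\int_0^T\alpha^{-4}dt<\infty$. The same test is exact for nonlinear systems with nonconvex costs that are coercive in the control, provided that $\alpha$ is nonincreasing and the diffusion has the form $\sigma_0(t,x,y)+\alpha(t)[u+\sigma_1(t,x,y,z)]$. Applications to a hedging problem and to linear quadratic control are given.

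## 1. Introduction

Necessary conditions for the control of forward–backward stochastic differential equations (FBSDEs) go back to Peng [14], following the duality theory of Bismut [2]. Constraints that the terminal state must satisfy almost surely are harder, because their multipliers are infinite-dimensional. El Karoui, Peng and Quenez [5] and Bielecki et al. [1] treated such constraints in finance by using the terminal state as the control. Ji and Zhou [10] turned this device into a maximum principle. Ji and Wei [9] extended it to fully coupled systems, and Wen and Shi [17] to systems with delay. In these works the control acts on the diffusion through a map with a bounded inverse. Wang et al. [16] make the same kind of assumption for exact controllability through the diffusion. The more recent multiplier rules of Liu et al. [12] and Zhang and Zhang [18] rest on finite codimensionality or on surjectivity of the constraint map.

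We consider the system of [9]:

$$\begin{cases}dx=b(t,x,y,z,u)\,dt+\sigma(t,x,y,z,u)\,dW, & x(0)=a,\\ dy=-g(t,x,y,z,u)\,dt+z\,dW, & y(T)=h(x(T)),\end{cases}\tag{1}$$

where $x(T)$ must lie almost surely in a closed convex set $K$. The key hypothesis of [9] is

$$|\sigma(t,x,y,z,u_1)-\sigma(t,x,y,z,u_2)|\ge\alpha|u_1-u_2|$$

with a constant $\alpha>0$. We ask how far it can be relaxed by letting $\alpha$ depend on time and vanish. This happens, for instance, when the volatility of a hedging instrument dies out at maturity. As soon as $\alpha$ has a zero, even the map $u\mapsto\int_0^T\alpha u\,dW$ has non-closed range. To our knowledge, the validity of the maximum principle in this case has not been determined.

Let $\alpha$ be continuous, and positive at $t=0$ and almost everywhere. Theorem 3.1 gives the exact answer in three classes of problems.

* For general data, the hypothesis of [9] cannot be relaxed: any zero of $\alpha$ allows a counterexample.
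* For linear fully coupled systems with convex coercive costs, the exact condition is $1/\alpha\in L^4(0,T)$.
* The same condition is exact for nonlinear systems and nonconvex costs, if $\alpha$ is nonincreasing, $\sigma=\sigma_0(t,x,y)+\alpha(t)[u+\sigma_1(t,x,y,z)]$, and the running cost is coercive in $u$. No smoothness beyond that of [9] is needed.

For $\alpha(t)=(1-t/T)^p$, the range in the last two classes is $p<1/4$. In the third class the backward formulation is well posed for all $p<1/2$, so the maximum principle breaks down strictly before that formulation does. The breakdown is not confined to special examples. In that class, if $1/\alpha\in L^2\setminus L^4$, every normal extremal almost surely avoids the boundary points of $K$ at which the noise is transversal (Theorem 3.5).

There are two difficulties. First, the attainable terminal states form a proper subspace of $L^2$. Terminal variations therefore produce only a distribution on Wiener space as a multiplier, and one must prove that it is a function. Second, if $\alpha$ is not monotone, the weighted estimates behind the backward formulation are unavailable.

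For the first difficulty we test the variational inequality with averages of conditional expectations of the optimal terminal state. This adapts an idea of Brezis and Stampacchia [3] for elliptic obstacle problems. The weighted norms involved are of the type used to measure fractional smoothness, see Geiss and Hujo [6]. For the second, in the convex case, we average out the noise on a short interval, in the spirit of the decoupling of Geiss and Ylinen [7]. This gives a sign to the covariation of the state and the adjoint process.

Two applications are given. In a scalar hedging problem, with $\alpha$ nonincreasing and $1/\alpha\in L^2$, the optimal terminal wealth vanishes with positive probability if and only if $1/\alpha\in L^4$. Otherwise the adjoint process is a strict local martingale. Such a loss of mass is known in incomplete markets [4,11], whereas here the diffusion is invertible in the control at every $t<T$. The second application consists of linear quadratic problems that have a unique optimal control and no multiplier, even in a pathwise sense.

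Section 2 contains preliminaries. Section 3 states the main theorem, proves the two maximum principles and establishes the obstruction. Section 4 contains the applications and completes the proof of the main theorem.

## 2. Preliminaries

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. We use the following spaces, with values in Euclidean spaces:

* $L^2$, the square integrable $\mathcal F_T$-measurable random variables;
* $\mathcal M^2$, the progressively measurable processes with $E\int_0^T|\varphi|^2dt<\infty$;
* $\mathcal S^2$, the continuous adapted processes with $E\sup_t|\varphi(t)|^2<\infty$.

The norms of $L^2$ and $\mathcal M^2$ are both written $\|\cdot\|$. For $\eta\in L^2$, define $Z^\eta\in\mathcal M^2$ by $\eta=E\eta+\int_0^TZ^\eta dW$. The constant $C$ may change from line to line.

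Throughout the paper, $\alpha:[0,T]\to[0,1]$ is continuous, $\alpha(0)>0$, and $\alpha>0$ almost everywhere. We put
$$\kappa=1/\alpha,\qquad w=\kappa^2 .$$

A *weight* is a continuous nondecreasing function $\rho:[0,T)\to[1,\infty)$. Let $\pi_\rho$ be the measure on $[0,T)$ with $\pi_\rho([0,t])=\rho(t)$. By Tonelli's theorem, for $f\ge0$,

$$\int_0^T\rho f\,dt=\int\Big(\int_t^Tf\,ds\Big)\pi_\rho(dt).\tag{2}$$

In particular,

$$[\eta]_\rho^2:=E\int_0^T\rho|Z^\eta|^2dt=\int\|\eta-E_t\eta\|^2\,\pi_\rho(dt).\tag{3}$$

**Lemma 2.1.** *Let $\rho$ be a weight and $\eta\in L^2$.*

(i) *If $h$ is Lipschitz with constant $L$, then $[h(\eta)]_\rho\le L[\eta]_\rho$.*

(ii) *If $\beta\in\mathcal M^2$ and $\rho$ is integrable, then $\big[\int_0^T\beta\,dt\big]_\rho^2\le\|\beta\|^2\int_0^T\rho\,dt$.*

(iii) *If $\rho\le N$ and $\eta$ takes values in a closed convex set $K$, then so does $\eta-N^{-1}\int_0^T\rho Z^\eta dW$.*

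**Proof.** Part (i) follows from (3) and $\|h(\eta)-E_th(\eta)\|\le\|h(\eta)-h(E_t\eta)\|$.

For (ii), let $B=\int_0^T\beta\,dt$. Then $\|B-E_tB\|^2\le(T-t)\|\beta\|^2$. Apply (3), and (2) with $f=1$.

For (iii), the total mass $M$ of $\pi_\rho$ is at most $N$. By the stochastic Fubini theorem,
$$\eta-\frac1N\int_0^T\rho Z^\eta dW=\Big(1-\frac MN\Big)\eta+\frac1N\int E_t\eta\;\pi_\rho(dt).$$
The right side is an average of $K$-valued random variables. $\square$

## 3. Stochastic optimization problem

### 3.1. Problem formulation

Write $X=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $\Theta=(x,y,z,u)$, where $z\in\mathbb R^{m\times d}$ and $u\in\mathbb R^{n\times d}$. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. The cost is
$$J=E\Big[\int_0^Tl(t,\Theta(t))\,dt+\phi(x(T))\Big]+\gamma(y(0)).$$
The first assumption below is the regularity assumption of [9].

**(H₁)** The functions $b,\sigma,g,h,l,\phi,\gamma$ are deterministic, continuous, and continuously differentiable in $\Theta$. The derivatives of $b,\sigma,g,h$ are bounded. Those of $l,\phi,\gamma$ grow at most linearly, uniformly in $t$.

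**(H₂)** $|\sigma(t,x,y,z,u_1)-\sigma(t,x,y,z,u_2)|\ge\alpha(t)|u_1-u_2|$ for all arguments.

We call $\Theta$ *admissible* if $X\in\mathcal S^2$, $z,u\in\mathcal M^2$, (1) holds, and $x(T)\in K$ a.s. Under the monotonicity conditions of Peng and Wu [15], which are assumed in [9], $u$ determines the other components. We shall not need those conditions.

**Problem A.** Minimize $J$ over all admissible $\Theta$.

Given $h_0\ge0$ and $h_1\in\mathbb R^n$, set
$$H=h_0l-\langle\mu,b\rangle+\langle\nu,g\rangle-\langle r,\sigma\rangle .$$
The adjoint system along an admissible $\Theta$ is

$$\begin{cases}d\mu=H_x\,dt+r\,dW, & \mu(0)=h_1,\\ d\nu=H_y\,dt+H_z\,dW, & \nu(0)=h_0\gamma_y(y(0)),\\ H_u=0 & dt\times dP\text{-a.e.}\end{cases}\tag{4}$$

We write $Q=(\mu,\nu)$. Eliminating $r$ by the last equation gives the adjoint equation (11) of [9]. With $\xi=x(T)$, the transversality condition of [9] is

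$$\langle\Lambda,v-\xi\rangle\ge0\quad\text{for all }v\in K,\ \text{a.s.},\qquad\Lambda:=\mu(T)+h_x(\xi)^T\nu(T)+h_0\phi_x(\xi).\tag{5}$$

We say that **(MP)** holds at $\Theta$ if, for some $(h_0,h_1)\ne0$ with $h_0\ge0$, there is a solution $(Q,r)\in\mathcal S^2\times\mathcal M^2$ of (4) that satisfies (5). A *pathwise solution* of (4) is a weaker notion: $Q$ is only required to be continuous and adapted on $[0,T]$, with $\int_0^T|r|^2dt<\infty$ a.s.

We single out a nonlinear class and a convex class.

**(H₃)** (i) The function $\alpha$ is nonincreasing, and $\sigma=\sigma_0(t,x,y)+\alpha(t)[u+\sigma_1(t,x,y,z)]$, where $\sigma_0,\sigma_1$ have the regularity required of $\sigma$ in (H₁).

(ii) For some $c>0$, $\ \langle l_u,u\rangle\ge c|u|^2-C(1+|X|^2+|z|^2)$.

**(H₄)** The functions $b,\sigma,g,h$ are affine in $\Theta$, and $l(t,\cdot),\phi,\gamma$ are convex. Moreover $\phi,\gamma$ are bounded below, and $l\ge c(|z|^2+|u|^2)-C$ for some $c>0$.

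**Theorem 3.1.** *Let $\alpha$ be as in Section 2. Say that a class of problems obeys the maximum principle if (MP) holds at every optimal solution of every problem in the class, in all dimensions.*

(a) *The class defined by (H₁), (H₂) obeys the maximum principle if and only if $\min\alpha>0$.*

(b) *The class defined by (H₁), (H₂), (H₄) obeys it if and only if $\int_0^T\alpha^{-4}dt<\infty$.*

(c) *For nonincreasing $\alpha$, the class defined by (H₁), (H₃) obeys it if and only if $\int_0^T\alpha^{-4}dt<\infty$.*

Sufficiency in (a) is the theorem of Ji and Wei (see Remark 3.1). Sufficiency in (c) and (b) is proved in Sections 3.5 and 3.6. Necessity is proved in Section 4.2.

### 3.2. Backward formulation

In Sections 3.2–3.4 we assume (H₁), (H₃)(i) and $\kappa\in L^2(0,T)$. Then $\alpha>0$ on $[0,T)$, and $w$ is an integrable weight.

Whenever (H₃)(i) holds we may take $u+\sigma_1$ as the control, so **we assume $\sigma_1=0$**. This substitution preserves (H₁) and (H₃)(ii), with other constants. It also preserves (4), because the extra terms in the chain rule are multiples of $H_u=0$.

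Define
$$\mathcal D=\{\xi\in L^2:[\xi]_w<\infty\},\qquad U=\{\xi\in\mathcal D:\xi\in K\text{ a.s.}\},$$
and give $\mathcal D$ the norm $\|\xi\|+[\xi]_w$.

Let $\Theta$ be admissible, and put $\xi=x(T)$, $B=\int_0^Tb\,dt$ and $G=\int_0^Tg\,dt$. From (1),

$$Z^\xi=\alpha u+\sigma_0+Z^B,\qquad z=Z^{h(\xi)}+Z^G.\tag{6}$$

Since $\sigma_0(\cdot,X)\in\mathcal S^2$, Lemma 2.1(i) and (ii) give

$$\xi\in U,\qquad\kappa z\in\mathcal M^2.\tag{7}$$

The converse passage, from $\xi$ to $\Theta$, rests on the following estimate.

**Lemma 3.1.** *Let $X\in\mathcal S^2$ and $q,z\in\mathcal M^2$ satisfy $dx=\beta_1dt+q\,dW$, $dy=\beta_2dt+z\,dW$ and $x(T)\in\mathcal D$. Suppose that, for a progressively measurable $u$ and a nonnegative $e\in\mathcal M^2$,*
$$|\beta_1|+|\beta_2|\le C(|X|+|z|+|u|+e),\qquad|q-\alpha u|\le C(|X|+\alpha e).$$
*Then, with $C'$ depending only on $C$, $\alpha$ and $T$,*
$$\|X\|_{\mathcal S^2}+\|z\|+\|u\|\le C'\big(\|X(T)\|+[x(T)]_w+\|e\|\big).$$

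**Proof.** The hypotheses give
$$|u|\le C(\kappa|q|+\kappa|X|+e),\qquad|\beta_1|+|\beta_2|\le C(\kappa|q|+\kappa|X|+|z|+e).$$
Apply Itô's formula to $|X|^2$, Gronwall's inequality with the integrable function $w$, and Doob's inequality. This yields

$$\|X\|_{\mathcal S^2}+\|q\|+\|z\|\le C(\|X(T)\|+\|e\|).\tag{8}$$

It remains to bound $\|\kappa q\|$. With $\xi=x(T)$,
$$\int_t^Tq\,dW=\xi-E_t\xi-\Big(\int_t^T\beta_1ds-E_t\int_t^T\beta_1ds\Big).$$
Hence, by the Cauchy–Schwarz inequality,
$$E\int_t^T|q|^2ds\le2\|\xi-E_t\xi\|^2+C\Big(\int_t^Tw\,ds\Big)E\int_t^T\big(|q|^2+|X|^2+\alpha^2|z|^2+\alpha^2e^2\big)ds .$$
There is $t_*<T$ such that, for $t\ge t_*$, the term in $q$ on the right can be absorbed on the left. Integrate the resulting inequality against $\pi_w$ over $[t_*,T)$, and use (8) on $[0,t_*)$. By (2) and (3),
$$\|\kappa q\|^2\le C\big([\xi]_w^2+\|q\|^2+\|\kappa X\|^2+\|z\|^2+\|e\|^2\big).$$
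Together with (8), this proves the lemma. $\square$

**Lemma 3.2.** *For every $\xi\in\mathcal D$ there is a unique $\Theta^\xi$, with $X^\xi\in\mathcal S^2$ and $z^\xi,u^\xi\in\mathcal M^2$, that solves the two differential equations in (1) with $X^\xi(T)=(\xi,h(\xi))$. The map $\xi\mapsto\Theta^\xi$ is Lipschitz for these norms.*

**Proof.** Substitute $u=\kappa(q-\sigma_0(t,X))$. We obtain a BSDE for $(X,q,z)$ whose generator has Lipschitz constant $C\kappa(t)$ and is bounded by $C\kappa(t)$ at the origin. The deterministic time change $t\mapsto\int_0^tw\,ds$ turns it into a uniformly Lipschitz BSDE on a finite horizon. By Pardoux and Peng [13], it has a solution in $\mathcal S^2\times\mathcal M^2$.

Lemma 3.1 with $e=\kappa$ gives $u\in\mathcal M^2$. Applied to differences with $e=0$, it gives uniqueness and the Lipschitz bound. $\square$

Writing $J(\xi)$ for the cost of $\Theta^\xi$, we see that Problem A is equivalent to the following problem.

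**Problem B.** Minimize $J(\xi)$ subject to $\xi\in U$ and $x^\xi(0)=a$.

### 3.3. Variational equation

Let $\xi^*$ be optimal and $\Theta^*=\Theta^{\xi^*}$. For $\varphi=b,g,l,\sigma_0$, write $\delta\varphi=\varphi_\Theta(t,\Theta^*)\delta\Theta$. For $\eta\in\mathcal D$, the variational equation is

$$\begin{cases}d\,\delta x=\delta b\,dt+(\delta\sigma_0+\alpha\,\delta u)\,dW, & \delta x(T)=\eta,\\ d\,\delta y=-\delta g\,dt+\delta z\,dW, & \delta y(T)=h_x(\xi^*)\eta.\end{cases}\tag{9}$$

The proof of Lemma 3.2 shows that (9) has a unique solution in the same spaces. It depends linearly on $\eta$.

**Lemma 3.3.** *As $\varepsilon\downarrow0$, $\ \varepsilon^{-1}(\Theta^{\xi^*+\varepsilon\eta}-\Theta^*)\to\delta\Theta$ in the norms of Lemma 3.2. The cost $J$ is locally Lipschitz on $\mathcal D$, and its derivative at $\xi^*$ in the direction $\eta$ is*
$$J'\eta=E\int_0^T\delta l\,dt+E\langle\phi_x(\xi^*),\eta\rangle+\langle\gamma_y(y^*(0)),\delta y(0)\rangle .$$

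**Proof.** Let $\tilde\Theta=\varepsilon^{-1}(\Theta^{\xi^*+\varepsilon\eta}-\Theta^*)-\delta\Theta$. By the mean value formula, $\tilde\Theta$ satisfies the hypotheses of Lemma 3.1 with
$$e=\omega_\varepsilon\big(|\delta\Theta|+\kappa|\delta X|\big),$$
where
$$\omega_\varepsilon=\sum_{\varphi=b,g,\sigma_0}\int_0^1\big|\varphi_\Theta\big(t,\Theta^*+\lambda(\Theta^{\xi^*+\varepsilon\eta}-\Theta^*)\big)-\varphi_\Theta(t,\Theta^*)\big|\,d\lambda .$$
The processes $\omega_\varepsilon$ are uniformly bounded, and they tend to zero in measure by Lemma 3.2. Hence $\|e\|\to0$. Also $\tilde x(T)=0$, and $\|\tilde y(T)\|\to0$ by dominated convergence. Thus $\tilde\Theta\to0$. The statements about $J$ follow from the continuity and linear growth of the derivatives of $l,\phi,\gamma$. $\square$

### 3.4. Variational inequality

**Theorem 3.2.** *Assume (H₁), (H₃)(i) and $\kappa\in L^2(0,T)$, and let $\xi^*$ be optimal. There are $(h_0,h_1)\ne0$ with $h_0\ge0$, and a solution of (4) on $[0,T)$, such that*

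$$E|Q(t)|^2\le Cw(t),\qquad\alpha r\in\mathcal M^2.\tag{10}$$

*The processes $\nu$ and $\bar\mu(t):=h_1+\int_0^tH_x\,ds$ extend to elements of $\mathcal S^2$. With $\zeta=\bar\mu(T)+h_x(\xi^*)^T\nu(T)+h_0\phi_x(\xi^*)\in L^2$, we have*

$$E\int_0^T\langle r,Z^\eta\rangle\,dt+E\langle\zeta,\eta\rangle\ge0\qquad\text{for all }\eta\in U-\xi^*.\tag{11}$$

**Proof.** *Step 1: the multipliers.* We use the classical argument based on Brouwer's theorem (cf. Halkin [8]). The set
$$\mathcal C=\{(J'\eta+s,\ \delta x(0)):\eta\in U-\xi^*,\ s\ge0\}\subseteq\mathbb R^{1+n}$$
is convex and contains $0$. Suppose that $0$ is an interior point. Choosing preimages of the vertices of a simplex around $0$, we obtain an affine right inverse $p\mapsto(\eta(p),s(p))\in(U-\xi^*)\times[0,\infty)$ on a ball $|p|\le2\delta$. The maps
$$\Phi_\varepsilon(p)=\varepsilon^{-1}\Big(J(\xi^*+\varepsilon\eta(p))-J(\xi^*)+\varepsilon s(p),\ \ x^{\xi^*+\varepsilon\eta(p)}(0)-a\Big)$$
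are equi-Lipschitz and converge pointwise to the identity. They therefore converge uniformly.

For small $\varepsilon$, the map $p\mapsto p-\Phi_\varepsilon(p)+(-\delta,0)$ sends the ball into itself and so has a fixed point. At this point $\Phi_\varepsilon(p)=(-\delta,0)$, which contradicts optimality. Hence $\mathcal C$ has a supporting hyperplane at $0$. That is, for some $(h_0,h_1)\ne0$ with $h_0\ge0$,

$$h_0J'\eta+\langle h_1,\delta x(0)\rangle\ge0\qquad\text{for all }\eta\in U-\xi^*.\tag{12}$$

*Step 2: the adjoint process.* The last equation of (4) reads

$$\alpha r=h_0l_u-b_u^T\mu+g_u^T\nu.\tag{13}$$

Thus (4) is a linear SDE, with a unique square integrable solution on each $[0,t]$, $t<T$. Let $\vartheta_0=1+|\Theta^*|\in\mathcal M^2$. Then
$$|r|+|H_x|+|H_y|\le C\kappa(\vartheta_0+|Q|),\qquad|H_z|\le C(\vartheta_0+|Q|).$$
By Itô's formula, Gronwall's inequality and the monotonicity of $w$,
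$$E|Q(t)|^2\le C\Big(1+E\int_0^tw\vartheta_0^2\,ds\Big)\le Cw(t).$$
Consequently $Q$, $\alpha r$ and $H_z$ belong to $\mathcal M^2$. By the Cauchy–Schwarz inequality, $\int_0^T(|H_x|+|H_y|)dt\in L^2$. Hence $\bar\mu,\nu\in\mathcal S^2$.

*Step 3: duality.* For $t<T$, Itô's formula, (4) and (9) give
$$E\langle Q(t),\delta X(t)\rangle=\langle Q(0),\delta X(0)\rangle+h_0E\int_0^t\delta l\,ds .$$
Since $\delta x(t)=E_t\eta-E_t\int_t^T\delta b\,ds$,
$$E\langle\mu(t),\delta x(t)\rangle=E\langle\bar\mu(t),\eta\rangle+E\int_0^t\langle r,Z^\eta\rangle\,ds-E\Big\langle\mu(t),\int_t^T\delta b\,ds\Big\rangle .$$
The last term is bounded by $C\sqrt{w(t)(T-t)}\,\|\delta b\|$. It tends to zero because $w(t)(T-t)\le\int_t^Tw\,ds$. The middle term converges because $\alpha r$ and $\kappa Z^\eta$ are in $\mathcal M^2$. Letting $t\uparrow T$, we find that the left sides of (11) and (12) are equal. $\square$

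### 3.5. Maximum principle

So far $\mu(T)$ need not exist. We now show that it does, and is square integrable, when $\kappa\in L^4(0,T)$.

**Theorem 3.3.** *Assume (H₁), (H₃) and $\int_0^T\alpha^{-4}dt<\infty$. Then (MP) holds at every optimal solution, with the multipliers of Theorem 3.2. If $h_0>0$, then moreover $u^*/\alpha\in\mathcal M^2$.*

**Proof.** We omit the stars. By (10), $\|\kappa Q\|^2\le C\int_0^Tw^2dt<\infty$. If $h_0=0$, then (13) gives $r\in\mathcal M^2$ at once.

Suppose that $h_0>0$, and normalize $h_0=1$. By (6),
$$Z^\xi=\alpha u+e,\qquad e:=\sigma_0+Z^B .$$
The weight $w^2$ is integrable. Hence $w\sigma_0\in\mathcal M^2$, and $wZ^B\in\mathcal M^2$ by Lemma 2.1(ii). Using also (7), we see that
$$\vartheta:=1+|X|+|z|+|Q|+\kappa|e|\qquad\text{satisfies}\qquad\kappa\vartheta\in\mathcal M^2 .$$
By (13), (H₃)(ii) and the growth of $l_u$,

$$\langle r,Z^\xi\rangle=\langle\alpha r,u+\kappa e\rangle\ge c|u|^2-C\vartheta|u|-C\vartheta^2\ge\frac c2|u|^2-C\vartheta^2.\tag{14}$$

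Fix $N\ge1$, and set
$$\rho=w\wedge N,\qquad\eta=-N^{-1}\int_0^T\rho Z^\xi dW .$$
By Lemma 2.1(iii), $\xi+\eta$ takes values in $K$. It lies in $\mathcal D$ because $|Z^{\xi+\eta}|\le|Z^\xi|$. So (11) applies and gives
$$E\int_0^T\rho\langle r,Z^\xi\rangle\,dt\le\|\zeta\|\,\|\rho Z^\xi\| .$$
Since $\rho\alpha\le\sqrt\rho$, we have $\|\rho Z^\xi\|\le\|\sqrt\rho\,u\|+\|we\|$. Combining this with (14),
$$\frac c2\|\sqrt\rho\,u\|^2\le C\|\kappa\vartheta\|^2+\|\zeta\|\big(\|\sqrt\rho\,u\|+\|we\|\big).$$
The finite quantity $\|\sqrt\rho\,u\|$ is therefore bounded independently of $N$. By monotone convergence, $\kappa u\in\mathcal M^2$. Then (13) gives $|r|\le C\kappa(|u|+\vartheta)$, so $r\in\mathcal M^2$.

In both cases $Q\in\mathcal S^2$ and $\Lambda=\zeta+\int_0^Tr\,dW\in L^2$. Inequality (11) becomes
$$E\langle\Lambda,\xi'-\xi\rangle\ge0\qquad\text{for all }\xi'\in U .$$
If $\xi'\in L^2$ takes values in $K$, then $E_t\xi'\in U$ for $t<T$, and $E_t\xi'\to\xi'$ in $L^2$. So the inequality holds for all such $\xi'$. Take $\xi'=v1_A+\xi1_{A^c}$, with $A\in\mathcal F_T$ and $v$ in a countable dense subset of $K$. This gives (5). $\square$

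**Remark 3.1.** Suppose that (H₁) and (H₂) hold with $\min\alpha>0$. As in [9, Section 3.2], the value of $\sigma$ may be taken as the control. This preserves (H₁) and (4), and the new system satisfies (H₃)(i) with $\alpha\equiv1$. Then (10) already says that $r\in\mathcal M^2$, and the last paragraph of the proof above gives (MP) without coercivity. This recovers [9, Theorem 3.3], that is, sufficiency in Theorem 3.1(a).

### 3.6. Maximum principle for convex problems

In this subsection $\alpha$ need not be monotone and may have infinitely many zeros. The diffusion may degenerate at different rates in different directions, and it may be any affine function of $z$.

**Theorem 3.4.** *Assume (H₁), (H₂), (H₄) and $\int_0^T\alpha^{-4}dt<\infty$. Then (MP) holds at every optimal solution.*

**Proof.** Let $\Theta^*$ be optimal, with cost $J^*$. Regard $y_0=y(0)$ and $\mathbf u=(z,u)\in\mathcal M^2$ as controls of the affine forward equation
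$$dX=F(t,X,\mathbf u)\,dt+\Sigma(t,X,\mathbf u)\,dW,\qquad X(0)=(a,y_0),$$
where $F=(b,-g)$ and $\Sigma=(\sigma,z)$. Admissibility means that $X(T)$ lies in the closed convex set $\hat K=\{(v,h(v)):v\in K\}$.

For $R=(r,r')$, put $\hat H=h_0l-\langle Q,F\rangle-\langle R,\Sigma\rangle$. Apart from its initial conditions, (4) is equivalent to

$$dQ=\hat H_X\,dt+R\,dW,\qquad\hat H_{\mathbf u}=0.\tag{15}$$

If the first equation of (15) holds and $(\delta X,\delta\mathbf u)$ solves the linear part of the state equation, then

$$d\langle Q,\delta X\rangle=\big(h_0\,\delta l-\langle\hat H_{\mathbf u},\delta\mathbf u\rangle\big)dt+d(\text{martingale}).\tag{16}$$

*Step 1: penalization.* Let $\tilde J=J+\frac12|y_0-y^*(0)|^2$. The functional
$$\tilde J+\frac j2E\operatorname{dist}(X(T),\hat K)^2$$
is convex, continuous and coercive in $(y_0,\mathbf u)$. It therefore has a minimizer $(y_0^j,\mathbf u^j)$, with value at most $J^*$. These minimizers are bounded, and so are the states $X^j$ in $\mathcal S^2$. Their weak limit points are admissible. By weak lower semicontinuity, $\tilde J(y_0^j,\mathbf u^j)\to J^*$.

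Put $\Psi_j(X)=\phi(x)+\frac j2\operatorname{dist}(X,\hat K)^2$. Let $(Q^j,R^j)\in\mathcal S^2\times\mathcal M^2$ solve the linear BSDE in (15) along the minimizer, with $h_0=1$ and $Q^j(T)=-\nabla\Psi_j(X^j(T))$. By (16), minimality gives
$$\hat H_{\mathbf u}=0,\qquad\nu^j(0)=\gamma_y(y_0^j)+y_0^j-y^*(0).$$
In particular, $\nu^j(0)$ is bounded. We omit $j$ in the next two steps.

*Step 2: the sign of the covariation.* We claim that

$$\langle R,\Sigma(t,X,\mathbf u)\rangle\le0\qquad dt\times dP\text{-a.e.}\tag{17}$$

Fix $s<t$. Let $\mathcal G$ be generated by $\mathcal F_s$ and the increments of $W$ after time $t$. On $[t,T]$, let $\bar X,\bar{\mathbf u}$ be the conditional expectations of $X,\mathbf u$ given $\mathcal G$. They are adapted, because $W$ has independent increments. Conditioning on $\mathcal G$ commutes with integrals over $[t,T]$ against time and against $W$, as one checks on simple integrands. Since the coefficients are deterministic and affine, $(\bar X,\bar{\mathbf u})$ solves the state equation on $[t,T]$, with $\bar X(t)=E_sX(t)$.

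Apply (16) to $(X-\bar X,\mathbf u-\bar{\mathbf u})$. For $A\in\mathcal F_s$,
$$E\big[1_A\langle Q(t),X(t)-E_sX(t)\rangle\big]=-E\Big[1_A\Big(\langle\nabla\Psi_j(X(T)),X(T)-\bar X(T)\rangle+\int_t^T\langle\nabla l,(X-\bar X,\mathbf u-\bar{\mathbf u})\rangle\,d\tau\Big)\Big].$$
For convex $\psi$ and $\bar Y=E[Y\mid\mathcal G]$, we have $\langle\nabla\psi(Y),Y-\bar Y\rangle\ge\psi(Y)-\psi(\bar Y)$. The last expression has nonnegative $\mathcal G$-conditional mean by Jensen's inequality. Hence
$$E\big[1_A\langle Q(t)-E_sQ(t),\,X(t)-E_sX(t)\rangle\big]\le0 .$$
Apply this to each interval of a partition of $[s,t]$, keeping $A\in\mathcal F_s$, and sum. The drifts of $Q$ and $X$ lie in $\mathcal M^2$, so their total contribution is $O(\text{mesh}^{1/2})$. In the limit,
$$E\Big[1_A\int_s^t\langle R,\Sigma\rangle\,d\tau\Big]\le0 .$$
A monotone class argument gives (17).

*Step 3: a uniform estimate.* By (H₂), for almost every $t$ there is a control value $\mathbf u^0=(0,u^0)$ that cancels the noise:
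$$\Sigma(t,X,\mathbf u^0)=0,\qquad|u^0|\le C\kappa(1+|X|).$$
The function $\hat H$ is convex in $\mathbf u$ and $\hat H_{\mathbf u}=0$, so $\hat H(\mathbf u)\le\hat H(\mathbf u^0)$. With (17), this gives
$$l(t,X,\mathbf u)\le l(t,X,\mathbf u^0)+C|Q|\,|\mathbf u-\mathbf u^0| .$$
By the coercivity and quadratic growth of $l$,
$$|\mathbf u|\le C\big(|Q|+\kappa(1+|X|)\big).$$
Now solve $\hat H_u=0$ for $r$, using $|\sigma_u^{-1}|\le\kappa$, and solve $\hat H_z=0$ for $r'$. We get
$$|R|+|\hat H_X|\le C\big(\kappa|Q|+\kappa^2(1+|X|)\big),$$
with $C$ independent of $j$. Itô's formula yields
$$\frac d{dt}E|Q|^2\le C\kappa^2E|Q|^2+C\kappa^4 .$$
Since $\kappa\in L^4(0,T)$, Gronwall's inequality gives

$$\|Q^j(T)\|\le CN_j,\qquad N_j:=1+|\mu^j(0)|.\tag{18}$$

*Step 4: passage to the limit.* Let $\Pi$ be the projection onto $\hat K$, and put
$$\lambda_j=j\big(X^j(T)-\Pi X^j(T)\big)=-Q^j(T)-\big(\phi_x(x^j(T)),0\big).$$
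By (18), along a subsequence $\lambda_j/N_j\rightharpoonup\lambda$ in $L^2$ and $1/N_j\to h_0\ge0$.

The pair $(y_0^j,\mathbf u^j)$ is a critical point of the convex functional $\tilde J+E\langle\lambda_j,X(T)\rangle$, and hence a minimizer. Also $\langle\lambda_j,X^j(T)-\eta\rangle\ge0$ for every $\hat K$-valued $\eta\in L^2$. Thus, for all $(y_0,\mathbf u)$ and all such $\eta$,
$$\tilde J(y_0,\mathbf u)+E\langle\lambda_j,X(T)-\eta\rangle\ge\tilde J(y_0^j,\mathbf u^j).$$
Dividing by $N_j$ and passing to the limit, we obtain

$$h_0\tilde J(y_0,\mathbf u)+E\langle\lambda,X(T)-\eta\rangle\ge h_0J^*.\tag{19}$$

Take $\eta=X^*(T)$ in (19). Then $(y^*(0),\mathbf u^*)$ minimizes $h_0\tilde J+E\langle\lambda,X(T)\rangle$ without constraint. Let $(Q,R)$ solve the BSDE in (15) along $\Theta^*$, with
$$Q(T)=-\lambda-h_0\big(\phi_x(x^*(T)),0\big).$$
As in Step 1, $\hat H_{\mathbf u}=0$ and $\nu(0)=h_0\gamma_y(y^*(0))$. So (4) holds with $h_1=\mu(0)$.

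Next take the optimal controls in (19) and vary $\eta$. Write $\lambda=(\lambda',\lambda'')\in\mathbb R^n\times\mathbb R^m$. Since $h$ is affine and $\Lambda=-\lambda'-h_x^T\lambda''$, we obtain (5).

Finally, suppose that $h_0=0$. The processes $Q^j/N_j$ solve BSDEs with the same linear part. Their source terms tend to zero in $\mathcal M^2$, and their terminal values converge weakly to $Q(T)$. The initial value is a bounded linear function of these data, so $Q^j(0)/N_j\to Q(0)$. Hence $|h_1|=\lim|\mu^j(0)|/N_j=1$. $\square$

### 3.7. An obstruction beyond the threshold

Let $N_K(\xi)=\{\mathsf n:\langle\mathsf n,v-\xi\rangle\le0\ \text{for all }v\in K\}$ be the normal cone. The next result applies to every problem in the nonlinear class and does not assume optimality.

**Theorem 3.5.** *Assume (H₁), (H₃) and $\int_0^T\alpha^{-2}dt<\infty=\int_0^T\alpha^{-4}dt$. Let $\Theta$ be admissible, and suppose that (4) has a pathwise solution with $h_0>0$. Put $\xi=x(T)$ and $S=\sigma_0(T,X(T))$. Then, almost surely,*
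$$S^T\mathsf n=0\qquad\text{for all }\mathsf n\in N_K(\xi).$$
*In particular, if $S$ has rank $n$ a.s., then $\xi$ lies in the interior of $K$ a.s.*

**Proof.** By (H₃)(ii) and (13),
$$|u|\le C(|l_u|+1+|X|+|z|)\le C(\alpha|r|+|Q|+1+|X|+|z|).$$
The paths of $Q$ and $X$ are bounded, $\kappa\in L^2(0,T)$, and (7) holds. Hence
$$I:=\int_0^Tw^2|\alpha u|^2dt=\int_0^Tw|u|^2dt<\infty\quad\text{a.s.}$$
Let $f(t)=E\big[|\alpha(t)u(t)|^2/(1+I)\big]$. By (2),
$$\int\Big(\int_t^Tf\,ds\Big)\pi_{w^2}(dt)\le1,\qquad\int(T-t)\,\pi_{w^2}(dt)=\infty .$$
The measure $\pi_{w^2}$ is finite on compact subsets of $[0,T)$. So there are deterministic times $t_k\uparrow T$ with $(T-t_k)^{-1}\int_{t_k}^Tf\,ds\to0$. It follows that

$$\frac1{T-t_k}\int_{t_k}^T|\alpha u|^2dt\to0\quad\text{in probability}.\tag{20}$$

Put $G_k=(W(T)-W(t_k))/\sqrt{T-t_k}$. We have
$$\xi-E_{t_k}\xi=\int_{t_k}^T(\sigma_0+\alpha u)\,dW+\int_{t_k}^Tb\,dt-E_{t_k}\int_{t_k}^Tb\,dt .$$
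The terms in $b$ are $o(\sqrt{T-t_k})$ in $L^2$, because $b\in\mathcal M^2$. By (20) and the continuity of $t\mapsto\sigma_0(t,X(t))$,

$$\frac{\xi-E_{t_k}\xi}{\sqrt{T-t_k}}-SG_k\to0\quad\text{in probability}.\tag{21}$$

Let $\mathsf n$ be a measurable selection of $N_K(\xi)$. Since $E_{t_k}\xi\in K$, we have $\langle\mathsf n,\xi-E_{t_k}\xi\rangle\ge0$. The variable $S^T\mathsf n$ is a limit in probability of $\mathcal F_{t_k}$-measurable variables, while $G_k$ is independent of $\mathcal F_{t_k}$. Thus $(S^T\mathsf n,G_k)$ converges in law to $(S^T\mathsf n,G)$, where $G$ is an independent standard Gaussian vector.

By (21), $\langle S^T\mathsf n,G\rangle\ge0$ a.s., which forces $S^T\mathsf n=0$ a.s. To finish, apply this to the projections of all rational vectors onto $N_K(\xi)$. They form a countable dense family of measurable selections. $\square$

## 4. Applications

In all examples below $g=h=\gamma=0$. Thus $y=z=0$, and (1) has a unique solution for each control.

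### 4.1. A hedging problem with nonnegative terminal wealth

An agent with wealth $a>0$ has unit exposure to a scalar Brownian motion. The agent can hedge, at quadratic cost, with an instrument of volatility $\alpha(t)$:

$$dx=(1+\alpha u)\,dW,\quad x(0)=a,\quad x(T)\ge0,\qquad J=\frac12E\int_0^Tu^2dt.\tag{22}$$

Assume that $\alpha$ is nonincreasing and $\kappa\in L^2(0,T)$. The control $u=-\kappa$ gives $x\equiv a$, so the problem is strictly feasible. The admissible controls form a closed convex subset of $\mathcal M^2$ that does not contain $0$. Hence there is a unique optimal control $u^*$, and $u^*\ne0$.

**Theorem 4.1.** *In problem (22), with $\alpha$ nonincreasing and $\int_0^T\alpha^{-2}dt<\infty$,*
$$P\big(x^*(T)=0\big)>0\iff\int_0^T\alpha^{-4}dt<\infty\iff\text{(MP) holds at the optimum}.$$
*If $\int_0^T\alpha^{-4}dt=\infty$, the adjoint process of Theorem 3.2 is a nonnegative strict local martingale with $\mu(0)>0=\mu(T)$.*

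**Proof.** Here $\mu(t)=h_1+h_0\int_0^t\kappa u^*dW$, and (11) reads
$$\lim_{t\uparrow T}E[\mu(t)\,E_t\eta]\ge0\qquad\text{for all }\eta\in U-\xi^* .$$
The choices $\eta=\pm\xi^*$ give

$$\lim_{t\uparrow T}E[\mu(t)x^*(t)]=0.\tag{23}$$

If $h_0=0$, this says $h_1a=0$, which is impossible. So we may take $h_0=1$.

The choices $\eta=1_A$, with $A\in\mathcal F_t$ and $t<T$, show that $\mu\ge0$. Thus $\mu$ is a nonnegative continuous martingale on $[0,T)$. It converges a.s. and has finite quadratic variation, so it is a pathwise solution of (4). Moreover $h_1>0$, since otherwise $\mu\equiv0$ and $u^*=0$.

Next, (MP) is incompatible with $\xi^*>0$ a.s. Indeed, (5) would then force the square integrable martingale in (4) to vanish at $T$, and hence identically. Since $u^*\ne0$, both multipliers would be zero.

If $\kappa\in L^4(0,T)$, then (MP) holds by Theorem 3.3, and so $P(\xi^*=0)>0$. If $\kappa\notin L^4(0,T)$, then Theorem 3.5 with $S=1$ gives $\xi^*>0$ a.s., and (MP) fails. In that case (23) and Fatou's lemma give $\mu(T)=0$ a.s. $\square$

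Beyond the threshold, the constraint changes the optimal control although it is almost surely inactive.

### 4.2. Stochastic LQ control without multipliers

We return to a general $\alpha$ as in Section 2. Choose $0<t_0<t_1<T$ with $\alpha>0$ on $[0,t_1]$. Let $\beta\not\equiv0$ be continuous and vanish on $[t_0,T]$. Let $\chi:[0,T]\to[0,1]$ be continuous, with $\chi=0$ on $[0,t_0]$ and $\chi=1$ on $[t_1,T]$. For $n=2$ and $d=1$, consider

$$\begin{cases}dx_1=\alpha_1u_1\,dW,\\ dx_2=\beta u_1\,dt+(s+\alpha u_2)\,dW,\end{cases}\qquad x(0)=0,\qquad K=\mathbb R\times\{0\}.\tag{24}$$

Here $\alpha_1$ is either $\alpha$ or $1$, and $s$ is a continuous function that vanishes on $[0,t_0]$. Assumption (H₂) holds. For an admissible control, $x_2$ is a martingale on $[t_0,T]$ that ends at zero. Therefore

$$u_2=-\kappa s\quad\text{a.e. on }[t_0,T].\tag{25}$$

**Lemma 4.1.** *Let $l$ be independent of $x$. If, along an admissible solution of (24), system (4) has a pathwise solution that satisfies (5) with $(h_0,h_1)\ne0$, then $\int_0^T|\kappa\,l_{u_2}|^2dt<\infty$ a.s.*

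**Proof.** Conditions (4) and (5) give
$$d\mu=r\,dW,\qquad\alpha_1r_1=h_0l_{u_1}-\beta\mu_2,\qquad\alpha r_2=h_0l_{u_2},\qquad\mu_1(T)+h_0\phi_{x_1}(x(T))=0 .$$
Suppose that $h_0=0$. Then $\mu_2$ is constant and
$$\mu_1(0)=\mu_2\int_0^{t_0}(\beta/\alpha_1)\,dW .$$
The integral is a nondegenerate Gaussian variable, so $\mu(0)=h_1=0$, a contradiction. Hence $h_0>0$, and $\kappa\,l_{u_2}=r_2/h_0$ is a.s. square integrable. $\square$

**Example 4.1.** Suppose that $\kappa\notin L^4(0,T)$. Take
$$\alpha_1=\alpha,\qquad l=\tfrac12(|u|^2+|z|^2),\qquad\phi=0 .$$
Let $s=\chi$ if $\kappa\in L^2(0,T)$, and $s=\chi\alpha$ otherwise. In both cases $\kappa s\in L^2(0,T)$ and $\kappa^2s\notin L^2(0,T)$.

The control $u^*=(0,-\kappa s)$ is admissible, and by (25) it is the unique optimal control. Along it, $\kappa\,l_{u_2}=-\kappa^2s$. By Lemma 4.1, (MP) fails, even for pathwise solutions. This problem satisfies (H₁), (H₂) and (H₄). It also satisfies (H₃) when $\alpha$ is nonincreasing.

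**Example 4.2.** Suppose only that $\alpha$ has a zero. The open sets
$$O_j=\{t\in(t_1,T):2^{-j-1}<\alpha(t)<2^{-j}\}$$
are disjoint, and they are nonempty for all large $j$. For these $j$, choose $\psi_j\in C_c(O_j)$ with $\int\psi_j^2dt=2^{-j}$, and set $\psi=\sum_j\psi_j$. Then $\psi\in L^2(0,T)$ and $\kappa\psi\notin L^2(0,T)$.

Put $\epsilon=\alpha/(1+\psi^2)$. The functions $\epsilon$, $\epsilon\psi$ and $\epsilon\psi^2$ are continuous on $\{\alpha>0\}$ and bounded by $\alpha$ in absolute value. They are therefore continuous on $[0,T]$.

Take $s=0$, let $(\theta,\alpha_1)$ be either $(0,\alpha)$ or $(1,1)$, and set
$$l=\frac\epsilon2(u_1-\psi)^2+\chi u_1u_2+2u_2^2+\frac\theta2u_1^2+|z|^2,\qquad\phi=-\frac\theta2x_1^2 .$$
Then (H₁) and (H₂) hold. For an admissible control, (25) gives $\chi u_2=0$, and the two terms in $\theta$ cancel by the Itô isometry. Hence
$$J=E\int_0^T\Big[\frac\epsilon2(u_1-\psi)^2+2u_2^2\Big]dt .$$
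The control $u^*=(\psi,0)$ is admissible because $\beta\psi=0$. It is the unique optimal control because $\epsilon>0$ a.e. Along it, $\kappa\,l_{u_2}=\kappa\psi\notin L^2(0,T)$. By Lemma 4.1, (MP) again fails, even for pathwise solutions.

**Proof of Theorem 3.1.** Part (a) follows from Remark 3.1 and Example 4.2. Part (b) follows from Theorem 3.4 and Example 4.1. Part (c) follows from Theorem 3.3 and Example 4.1. $\square$

**Remark 4.1.** Example 4.2 shows that structural hypotheses are needed in Theorems 3.3 and 3.4, however slowly $\alpha$ vanishes. Let $\alpha$ be nonincreasing. For $\theta=0$, the example satisfies all of (H₃) except coercivity. For $\theta=1$, the running cost is uniformly convex in $(z,u)$. The example then violates (H₃) only because $\sigma_u$ is not a scalar, and it violates (H₄) only through the concave terminal cost.

We do not know whether, for nonconvex problems, one can drop the monotonicity of $\alpha$ in Theorem 3.3 or allow $\sigma_0$ to depend on $z$. Theorem 3.4 shows that both are possible under (H₄).
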